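# A FIXED CONTROL OF NEARLY OPTIMAL COMPLEXITY FOR THE PARTIALLY SIMULTANEOUS METHODS OF HILDRETH AND DYKSTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit periodic control for the partially simultaneous Hildreth method, depending only on the number $m$ of inequalities. On every feasible problem whose normalized dual has quadratic growth constant $\mu$, it halves the dual error within $m^{o(1)}(1+\sqrt{m/\mu}+1/\mu)$ sweeps. For $\mu\le 1/m$ this is the worst-case rate of random row selection, up to the factor $m^{o(1)}$. Under the same growth condition, the bound holds for arbitrary closed convex sets, for nonsmooth separable convex terms, and for nonquadratic costs of bounded condition number. For convex sets, $\mu\le m/16$ and relaxation parameters bounded away from 2, it is optimal among prescribed controls up to the same factor.

*AMS Subject Classification:* 65F10, 90C20, 90C25.
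*Key words:* Row-action method, Dykstra's algorithm, coordinate descent, derandomization.

## 1. Introduction

Hildreth's method [5] finds the point of least norm in a polyhedron by adjusting one dual variable at a time. Lent and Censor [9] allowed relaxation and an almost cyclic order. Iusem and De Pierro [7] treated all rows at once. Yang [18] joined the two versions in the *partially simultaneous iterative row-action* (PSIRA) algorithm, in which each step treats a block of rows in parallel and the blocks may overlap. Convergence in the feasible case is proved in [18] for every almost cyclic sequence of blocks. This leaves the questions of which sequence, or *control*, should be used, and how much it can gain over the two older methods.

Linear convergence of the older methods is well known [8, 11], but their rates depend badly on the number $m$ of rows. Call $m$ row operations a *sweep*, and let $\mu$ be the quadratic growth constant of the dual, defined in (3.1). For small $\mu$, the worst-case numbers of sweeps needed to halve the dual error have the following orders.

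| Control | Sweeps |
|---|---|
| cyclic and unrelaxed, one row at a time [16] | $m^2/\mu$ |
| fully simultaneous | $m/\mu$ |
| independent random rows, in expectation [15] | $1/\mu$ |
| the periodic control of this paper | $m^{o(1)}\bigl(\sqrt{m/\mu}+1/\mu\bigr)$ |

Sun and Ye [16, Section 1.3] asked whether some deterministic coordinate method comes close to the random one, or whether all of them are much slower. Oswald and Zhou [14] studied random and matrix-dependent orders for linear equations. Li and Sun [10] recently showed that a fresh random permutation in each sweep attains the rate $1/\mu$ on smooth, strongly convex, unconstrained problems. For the constrained problem we know of no published control, fixed in advance, whose worst-case bound is of smaller order than $m/\mu$.

We answer the question for prescribed partially simultaneous controls. Theorem 1 gives the last line of the table, from every starting point and without any nondegeneracy assumption. It also covers Dykstra's algorithm [2] and nonquadratic costs of bounded condition number. Theorem 2 shows that both terms are necessary for general convex sets. Thus, for $\mu\le1$ and up to a factor $m^{o(1)}$, the worst-case price of fixing the control in advance is $1+\sqrt{m\mu}$. The same control needs only $m^{o(1)}(1+m/\mu)$ parallel steps to halve the error, which is nearly the step count of the fully simultaneous method.

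The main difficulty is nonlinearity. For equations, a period of the control acts as a single matrix. For inequalities, the active rows change during the run, and they may do so in a way that is correlated with the rest of the control. We therefore argue from convexity alone. Suppose that a pass over some rows moves the primal point far while improving the dual objective little. Then undoing part of the pass would improve the objective considerably, and a second pass over the same rows with larger blocks is forced to make progress. Our control nests such second passes at all scales, and Lemma 2 makes the argument precise.

Two ingredients are borrowed. The rows are relabelled by multiplication in a finite field, a standard device of universal hashing [3]. The example in Theorem 2(b) adapts the chain construction of Woodworth and Srebro [17].

The results have three limitations. The factor $m^{o(1)}$ is large, and we claim no gain for moderate $m$. Optimality refers to controls of the unmodified algorithm, since momentum methods [1] with restarts need only $O(1+\sqrt{m/\mu})$ sweeps. Finally, when every set is a half space, our sweep count is proved nearly optimal only for $\mu\le1/m$.

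## 2. The PSIRA algorithm and the nested control

The standard problem is

$$\min \tfrac12\|x\|^2\quad\text{such that}\quad Ax\le b. \tag{2.1}$$

We scale the $m\ge2$ rows $a_i$ of $A$ to unit length. The dual problem is to minimize $\frac12\|A^tz\|^2+\langle b,z\rangle$ over $z\ge0$. We treat the more general problem

$$\min F(z)\equiv g\Bigl(\sum_i T_iz_i\Bigr)+\sum_i h_i(z_i). \tag{2.2}$$

Here $H$ and the $m$ spaces $Z_i$ are real Hilbert spaces, and the following are assumed throughout:

- $T_i:Z_i\to H$ is linear, with $\|T_i\|\le1$;
- $h_i:Z_i\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
- $g:H\to\mathbb R$ is $(1/\chi)$-strongly convex and has a 1-Lipschitz gradient, where $\chi\ge1$.

We write $\|z\|^2=\sum_i\|z_i\|^2$. The primal point belonging to $z$ is $x(z)\equiv-\nabla g(\sum_iT_iz_i)$.

**PSIRA Algorithm.**

*Initialization:* any $z^{(0)}$ with $F(z^{(0)})<\infty$.

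*Typical step:* take a block $J$ of indices, positive weights $\lambda_i$ $(i\in J)$ with sum 1, and a relaxation parameter $r>0$. Put $\eta_i=r\lambda_i$ and

$$z_i^+=\operatorname*{argmin}_{\zeta}\Bigl\{h_i(\zeta)-\langle x(z),T_i\zeta\rangle+\frac1{2\eta_i}\|\zeta-z_i\|^2\Bigr\}\qquad(i\in J). \tag{2.3}$$

The other components are unchanged. The step counts as $|J|$ row operations.

REMARK 1. For (2.1), take $g=\frac12\|\cdot\|^2$, $\chi=1$ and $T_i\zeta=\zeta a_i$. Let $h_i(\zeta)=b_i\zeta$ for $\zeta\ge0$, and $h_i(\zeta)=\infty$ otherwise. Then $x=-A^tz$, and (2.3) is the step of [18]:

$$z_i^+=\max\{0,\ z_i-r\lambda_i(b_i-\langle a_i,x\rangle)\}.$$

For closed convex sets $C_i$, let $T_i$ be the identity and $h_i$ the support function of $C_i$. Then

$$z_i^+=z_i+\eta_i\bigl(x-P_{C_i}(x+z_i/\eta_i)\bigr).$$

For single indices and $r=1$ this is Dykstra's algorithm in its dual form [4]. A 1-strongly convex cost $\phi$ with $\chi$-Lipschitz gradient corresponds to $g(y)=\phi^*(-y)$. The lasso and nonnegative least squares also have the form (2.2), with $\chi=1$.

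We now construct the control. Put

$$L=\lceil\log_2m\rceil,\qquad M=2^L,\qquad s=\bigl\lceil\sqrt{L\log_2(2L)}\,\bigr\rceil .$$

Append $M-m$ dummy indices, with $Z_i=\{0\}$ and $h_i=0$, and name the indices $I=\{0,\dots,M-1\}$. A *step on* $J\subset I$ will mean (2.3) with $\eta_i=1/|J|$. On the genuine indices this is a PSIRA step with equal weights and $1/M\le r\le1$. Blocks containing only dummies have no effect and may be skipped.

A *dyadic block of level* $\ell$ is a set $\{c2^\ell,\dots,(c+1)2^\ell-1\}\subset I$, with $c$ an integer. A *word* is a finite sequence of blocks, executed from left to right.

DEFINITION 1. For a dyadic block $J$ of level $\ell$ and an integer $t\ge0$, let

$$W(J,t)=\begin{cases}\text{the single block }J&\text{if }\ell\le t,\\ W(J',t)\;W(J'',t)\;W(J,t+s)&\text{if }\ell>t,\end{cases}$$

where $J'$ and $J''$ are the two halves of $J$.

For example, if $M=8$, then $W(I,1)$ is

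$$\{0,1\},\ \{2,3\},\ \{0,1,2,3\},\ \{4,5\},\ \{6,7\},\ \{4,5,6,7\},\ I.$$

Identify $I$ with the field of $M$ elements by reading binary digits as coordinates in a basis over the field of two elements. For $\alpha\ne0$, let $\alpha*J$ and $\alpha*W$ be the images of a block and of a word under field multiplication by $\alpha$.

DEFINITION 2. For $0\le\nu\le L-1$, the *stage* $S_\nu$ consists of the $2^\nu$ *rounds*

$$\alpha*W(I,L-\nu),\qquad\alpha=1,2,\dots,2^\nu .$$

The $q$-th *phase* consists of those stages $S_\nu$ for which $2^\nu$ divides $q$, in increasing order of $\nu$. The *nested control* is the sequence of phases $q=1,2,3,\dots$.

This control depends only on $m$ and repeats after $M/2$ phases. In particular, it satisfies the hypotheses on blocks, weights and relaxation parameters in [18, Theorem 1].

## 3. Complexity theorem for the nested control

Define

$$\theta=(8\chi s)^{1/s},\qquad\kappa_p=2^s\theta^{\,p+s},\qquad\kappa=\kappa_L,\qquad Q=L\kappa,\qquad\Lambda=20\chi Q^3 .$$

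Then $\log\Lambda=O\bigl(s+(1+L/s)\log(8\chi s)\bigr)$. Hence, for bounded $\chi$ and $m\to\infty$,

$$\Lambda=\exp O\bigl(\sqrt{\log m\,\log\log m}\,\bigr)=m^{o(1)} .$$

Write $\Delta(z)=F(z)-\inf F$ and

$$\omega(\mu)=1+\sqrt{m/\mu}+1/\mu .$$

**THEOREM 1.** *Assumptions:* (1) *the set $Z^*$ of minimizers of* (2.2) *is nonempty;* (2) *the PSIRA algorithm is run from $z^{(0)}$ with the nested control.*

*Conclusions:* (a) *Suppose that $\mu>0$ and*

$$\Delta(z)\ge\frac\mu2\operatorname{dist}(z,Z^*)^2 \tag{3.1}$$

*whenever $F(z)\le F(z^{(0)})$. Then, for every integer $k\ge1$, an iterate with $\Delta\le2^{-k}\Delta(z^{(0)})$ is reached within $k\Lambda\,\omega(\mu)$ sweeps and within $k^2\Lambda^2(1+m/\mu)$ steps.*

(b) *Suppose instead that $\operatorname{dist}(z,Z^*)\le R$ whenever $F(z)\le F(z^{(0)})$. Then, for every $\delta>0$, an iterate with $\Delta\le\delta$ is reached within $7\Lambda\bigl(1+R\sqrt{m/\delta}+R^2/\delta\bigr)$ sweeps.*

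REMARK 2. Part (a) applies to every feasible standard problem. Indeed, if $x^*$ is its solution, then $Z^*\neq\emptyset$ and

$$\Delta(z)=\tfrac12\|x(z)-x^*\|^2+\langle b-Ax^*,z\rangle\qquad(z\ge0).$$

Both terms are nonnegative, and $Z^*$ is the polyhedron on which both vanish. By Hoffman's theorem [6], the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. Hence, on the initial level set,

$$\operatorname{dist}(z,Z^*)^2\le C\bigl(\|x(z)-x^*\|^2+\langle b-Ax^*,z\rangle^2\bigr)\le C\bigl(2+\Delta(z^{(0)})\bigr)\Delta(z).$$

We prove the theorem through five lemmas. All points $z,u$ below lie in the domain of $F$. For a vector $w$ and a block $J$, let $w_J$ be the restriction of $w$ to $J$, and put

$$w[J]=\sum_{i\in J}T_iw_i,\qquad\text{so that}\qquad\|w[J]\|^2\le|J|\,\|w_J\|^2 .$$

Define

$$D(u,z)=g(u[I])-g(z[I])+\langle x(z),(u-z)[I]\rangle,$$

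$$\Gamma_J(z,u)=\sum_{i\in J}\bigl(h_i(z_i)-h_i(u_i)\bigr)-\langle x(z),(z-u)[J]\rangle .$$

The assumptions on $g$ give

$$\frac1{2\chi}\|(u-z)[I]\|^2\le D(u,z)\le\frac12\|(u-z)[I]\|^2,\qquad\|x(u)-x(z)\|\le\|(u-z)[I]\|. \tag{3.2}$$

The quantity $\Gamma_J$ is additive over disjoint blocks, and

$$\Gamma_J(z,u)=F(z)-F(u)+D(u,z)\qquad\text{if }u=z\text{ outside }J. \tag{3.3}$$

If $u\in Z^*$, the optimality condition gives $\Gamma_I(u,z)\le0$, and so $\|x(z)-x(u)\|^2\le2\chi\Delta(z)$. Theorem 1 therefore bounds the primal error as well.

The *gain* of a step or a word is twice the decrease of $F$ that it produces. Gains add under concatenation.

**LEMMA 1.** *Let a step on $J$ lead from $z$ to $z+d$ with gain $E$. Then, for every $u$,*

$$\Gamma_J(z,u)\le\frac E2-\frac{|J|}2\|d\|^2-|J|\langle d,z-u\rangle. \tag{3.4}$$

*Consequently $|J|\,\|d\|^2\le E$, and*

$$\Gamma_J(z,u)\le \frac E2+\sqrt{|J|E}\;\|(z-u)_J\|.$$

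**Proof.** Put $z^+=z+d$. By (2.3), $T_i^*x(z)-|J|d_i\in\partial h_i(z_i^+)$ for $i\in J$. Hence

$$\Gamma_J(z,u)-\Gamma_J(z,z^+)=\sum_{i\in J}\bigl(h_i(z_i^+)-h_i(u_i)\bigr)-\langle x(z),(z^+-u)[J]\rangle\le-|J|\langle d,z^+-u\rangle .$$

By (3.2) and (3.3), $\Gamma_J(z,z^+)\le E/2+|J|\,\|d\|^2/2$. Adding the two estimates gives (3.4). The choice $u=z$ gives the first consequence, and the Cauchy–Schwarz inequality then gives the second. ∎

In particular, $F$ never increases. For a dyadic block $J$ of level $\ell$ and $0\le j\le\ell$, define the seminorm

$$\|w\|_{J,j}=\Bigl(\sum_B\|w[B]\|^2\Bigr)^{1/2},$$

where $B$ runs over the dyadic blocks of level $j$ contained in $J$.

The next lemma is the main step. Part (b) bounds the movement caused by a word in terms of its gain. Part (c) bounds the available improvement in terms of the gain. Each part is used to prove the other.

**LEMMA 2.** *Let $J$ be dyadic of level $\ell$, and let $p=\ell-t>-s$. Let $W(J,t)$ lead from $z$ to $z+d$ with gain $E$. Then:*

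(a) *Every index occurs at most $\kappa_p$ times in the word. If $p\ge0$, all its blocks have at least $2^t$ elements, and $2^t\|d\|^2\le\kappa_pE$.*

(b) *$\|d\|_{J,j}\le\kappa_p\sqrt E$ for $0\le j\le\ell$.*

(c) *For every $u$, with $w=z-u$,*

$$\Gamma_J(z,u)\le\frac E2+\sqrt E\,\Bigl(2^{t/2}\|w_J\|+\sum_{j=t}^{\ell-1}\kappa_{j-t}\|w\|_{J,j}\Bigr).$$

**Proof.** We have $\theta\ge e^{1/s}\ge1+1/s$ and $\theta^{-s}=1/(8\chi s)$. Thus $\kappa_p$ is increasing in $p$, and $\kappa_p\ge1$ for $p>-s$. For $p\ge1$,

$$\kappa_{p-1}+\kappa_{p-s}\le\kappa_p,\qquad\sum_{i=0}^{p-s-1}\kappa_i\le s\kappa_{p-s}=\frac{\kappa_p}{8\chi},\qquad\kappa_p\ge\max\{2^s,16\chi\}. \tag{3.5}$$

Empty sums are zero.

We use induction on $p$, for all $J$, $t$ and $z$ at once. If $p\le0$, the word is a single step. All three assertions then follow from Lemma 1 and the inequality $\|d\|_{J,j}^2\le2^j\|d\|^2$.

Let $p\ge1$. The three subwords $W(J',t)$, $W(J'',t)$ and $W(J,t+s)$ have parameters $p-1$, $p-1$ and $p-s$, so the induction hypothesis applies to them. Denote their increments by $d',d'',d^{(2)}$ and their gains by $E',E'',E_2$. Put

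$$d^{(1)}=d'+d'',\qquad E_1=E'+E'' .$$

(a) An index occurs at most $\kappa_{p-1}+\kappa_{p-s}\le\kappa_p$ times. The assertion on block sizes follows from Definition 1. By the Cauchy–Schwarz inequality in each component, $\|d\|^2$ is at most $\kappa_p$ times the sum of the squared increments of the single steps. By Lemma 1, that sum is at most $2^{-t}E$.

(b) Since $d'$ and $d''$ are supported on different halves of $J$, the induction hypothesis gives

$$2^t\|d^{(1)}\|^2\le\kappa_{p-1}E_1,\qquad\|d^{(1)}\|_{J,j}\le\kappa_{p-1}\sqrt{E_1}\quad(j<\ell). \tag{3.6}$$

It also gives $\|d^{(2)}\|_{J,j}\le\kappa_{p-s}\sqrt{E_2}$ for $j\le\ell$. Together with (3.5), this proves (b) for $j<\ell$.

For $j=\ell$, apply (c) to the third subword. It starts at $z+d^{(1)}$, and we take the earlier point $z$ as the comparison point $u$. By (3.5) and (3.6),

$$\begin{aligned}\Gamma_J(z+d^{(1)},z)&\le\frac{E_2}2+\sqrt{E_2}\,\Bigl(2^{(t+s)/2}\|d^{(1)}\|+\sum_{j=t+s}^{\ell-1}\kappa_{j-t-s}\|d^{(1)}\|_{J,j}\Bigr)\\&\le\frac{E_2}2+\sqrt{E_1E_2}\,\Bigl(\sqrt{2^s\kappa_p}+\frac{\kappa_p^2}{8\chi}\Bigr).\end{aligned}$$

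On the other hand, (3.2) and (3.3) give

$$\Gamma_J(z+d^{(1)},z)\ge-\frac{E_1}2+\frac1{2\chi}\|d^{(1)}[J]\|^2 .$$

Since $2\sqrt{E_1E_2}\le E$, it follows from (3.5) that

$$\|d^{(1)}[J]\|^2\le E\Bigl(\chi+\chi\sqrt{2^s\kappa_p}+\frac{\kappa_p^2}8\Bigr)\le E\Bigl(2\chi\kappa_p+\frac{\kappa_p^2}8\Bigr)\le\frac{\kappa_p^2}4E .$$

Therefore $\|d[J]\|\le(\kappa_p/2+\kappa_{p-s})\sqrt E\le\kappa_p\sqrt E$.

(c) The point $z'=z+d'$ agrees with $z$ on $J''$. Hence

$$\Gamma_J(z,u)=\Gamma_{J'}(z,u)+\Gamma_{J''}(z',u)+\langle x(z')-x(z),w[J'']\rangle .$$

By (3.2) and by (b) for the first subword, the inner product is at most $\kappa_{p-1}\sqrt E\,\|w\|_{J,\ell-1}$. This is the term $j=\ell-1$ of the assertion. The remaining terms follow by applying (c) to the first two subwords and using

$$\sqrt{E'}\,\|w\|_{J',j}+\sqrt{E''}\,\|w\|_{J'',j}\le\sqrt E\,\|w\|_{J,j},$$

together with the same inequality for $\|w_{J'}\|$, $\|w_{J''}\|$ and $\|w_J\|$. ∎

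In a single round, the seminorms in (c) can be much larger than $\|w\|$. The relabelling prevents this from happening in many rounds. For $\alpha\ne0$, define the centered seminorm

$$|w|_{\alpha,j}=\Bigl(\sum_B\bigl\|w[\alpha*B]-2^jM^{-1}w[I]\bigr\|^2\Bigr)^{1/2},$$

where $B$ runs over all dyadic blocks of level $j$.

**LEMMA 3.** *For every $w$ and $0\le j\le L$, $\ \sum_{\alpha\ne0}|w|_{\alpha,j}^2\le M\|w\|^2$.*

**Proof.** Put $v_i=T_iw_i-w[I]/M$. Then $\sum_iv_i=0$ and $\sum_i\|v_i\|^2\le\|w\|^2$. The dyadic blocks of level $j$ are the cosets of an additive subgroup $U$ of order $2^j$. Two distinct indices $i,i'$ lie in a common block $\alpha*B$ exactly when $(i-i')/\alpha\in U$ in the field. This holds for $2^j-1$ values of $\alpha$. The sum in question therefore equals

$$(M-1)\sum_i\|v_i\|^2+(2^j-1)\sum_{i\ne i'}\langle v_i,v_{i'}\rangle=(M-2^j)\sum_i\|v_i\|^2 .\qquad∎$$

**LEMMA 4.** *Let the stage $S_\nu$ start at $z$ and have gain $E$. Put $N=2^\nu$. Then, for every $u$,*

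$$F(z)-F(u)\le\frac{Q\sqrt{ME}}N\,\|z-u\|+\chi Q^2E .$$

**Proof.** Let round $\alpha$ lead from $z^{\alpha-1}$ to $z^\alpha=z^{\alpha-1}+d^\alpha$ with gain $E_\alpha$, where $z^0=z$. Put $w^\alpha=z^{\alpha-1}-u$ and $t=L-\nu$, so that $2^t=M/N$.

Lemma 2 applies to each round after the indices are relabelled. The relabelled seminorm of level $j$ of a vector $w$ is at most $|w|_{\alpha,j}+\|w[I]\|$. Hence Lemma 2(c), (3.2) and (3.3) give

$$F(z^\alpha)-F(u)+\frac{\|w^\alpha[I]\|^2}{2\chi}\le\sqrt{E_\alpha}\,\Bigl(\sqrt{M/N}\,\|w^\alpha\|+\kappa\sum_{j=t}^{L-1}|w^\alpha|_{\alpha,j}+Q\|w^\alpha[I]\|\Bigr).$$

The last product on the right is at most $\|w^\alpha[I]\|^2/(2\chi)+\chi Q^2E_\alpha/2$. Since $F(z^N)\le F(z^\alpha)$, we obtain

$$F(z^N)-F(u)\le\sqrt{E_\alpha}\,\Bigl(\sqrt{M/N}\,\|w^\alpha\|+\kappa\sum_{j=t}^{L-1}|w^\alpha|_{\alpha,j}\Bigr)+\frac\chi2Q^2E_\alpha . \tag{3.7}$$

The vector $w^\alpha$ depends on $\alpha$, so Lemma 3 does not apply to it directly. Put

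$$\rho=\|z-u\|+\sum_{\beta=1}^N\|d^\beta\| .$$

Then $\|w^\alpha\|\le\rho$, and

$$|w^\alpha|_{\alpha,j}\le|z-u|_{\alpha,j}+\sum_{\beta=1}^N|d^\beta|_{\alpha,j}.$$

Minkowski's inequality and Lemma 3, applied to each of the fixed vectors $z-u,d^1,\dots,d^N$, yield

$$\Bigl(\sum_{\alpha=1}^N|w^\alpha|_{\alpha,j}^2\Bigr)^{1/2}\le\sqrt M\,\rho .$$

Sum (3.7) over $\alpha$, and use the Cauchy–Schwarz inequality and $1+\nu\kappa\le Q$. The result is

$$N\bigl(F(z^N)-F(u)\bigr)\le Q\sqrt{ME}\,\rho+\frac\chi2Q^2E .$$

By Lemma 2(a), $\|d^\beta\|^2\le\kappa NE_\beta/M$. Hence $\rho\le\|z-u\|+N\sqrt{\kappa E/M}$. As $F(z)=F(z^N)+E/2$, we conclude that

$$F(z)-F(u)\le\frac{Q\sqrt{ME}}N\,\|z-u\|+\Bigl(\frac12+Q\sqrt\kappa+\frac\chi2Q^2\Bigr)E .$$

The last bracket is at most $\chi Q^2$, because $Q\ge\kappa\ge16$. ∎

**LEMMA 5.** *For every $\mu>0$ there is an integer $q(\mu)\le20\chi Q^2\omega(\mu)$ with the following property. Any $q(\mu)$ consecutive phases whose iterates satisfy* (3.1) *reduce $\Delta$ to at most half its value.*

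**Proof.** In Lemma 4, let $u$ be the point of $Z^*$ nearest to $z$. By (3.1),

$$\frac{Q\sqrt{ME}}N\,\|z-u\|\le\frac{\Delta(z)}2+\frac{Q^2ME}{\mu N^2}.$$

It follows that

$$\Delta(z)\le a\,\frac E2,\qquad\text{where}\quad a=4\chi Q^2\Bigl(1+\frac M{\mu N^2}\Bigr).$$

Thus each execution of $S_\nu$ multiplies $\Delta$ by at most $1-1/a$. The other stages do not increase $\Delta$. Any $N$ consecutive phases contain $S_\nu$, so $\Delta$ is halved within

$$N\lceil a\ln2\rceil\le Na=4\chi Q^2\Bigl(N+\frac M{\mu N}\Bigr)$$

phases.

It remains to choose $N$. If $\sqrt{M/\mu}<1$, take $N=1$. If $\sqrt{M/\mu}\ge M/2$, take $N=M/2$. Otherwise take the power of two with $N\le\sqrt{M/\mu}<2N$. In each case, since $M<2m$,

$$N+\frac M{\mu N}\le1+3\sqrt{M/\mu}+\frac2\mu\le5\omega(\mu).\qquad∎$$

**Proof of Theorem 1.** The first $q$ phases contain $\lfloor q/2^\nu\rfloor$ copies of $S_\nu$, and hence at most $Lq$ rounds. By Lemma 2(a) they use each index at most $Qq$ times, so they cost at most $Qq$ sweeps.

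A round of $S_\nu$ has at most $\kappa2^\nu$ steps, because its blocks have at least $M/2^\nu$ elements. The number of steps in the first $q$ phases is therefore at most

$$\sum_{2^\nu\le\min\{q,M/2\}}\kappa q2^\nu\le\kappa q\min\{2q,M\}. \tag{3.8}$$

(a) By Lemma 5, $q=kq(\mu)$ phases suffice. This gives the bound on sweeps. If $\mu\ge1/m$, then $\omega(\mu)^2\le5(1+m/\mu)$, and (3.8) is at most

$$4000\,\kappa\chi^2Q^4k^2(1+m/\mu)\le k^2\Lambda^2(1+m/\mu).$$

If $\mu<1/m$, then $\omega(\mu)\le3/\mu$, and (3.8) is at most $6k\Lambda m/\mu$. Both cases give the bound on steps.

(b) We may assume $R>0$. The first phase is one step on $I$. By (3.3) and (3.4), it leaves $\Delta\le MR^2/2\le mR^2$.

Put $\delta_i=2^{-i}mR^2$. As long as $\Delta>\delta_i$, the iterates satisfy (3.1) with $\mu_i=2^{1-i}m$. By Lemma 5, $q(\mu_i)$ phases therefore lead from $\Delta\le\delta_{i-1}$ to $\Delta\le\delta_i$. Only the indices $i\ge1$ with $2^{i-1}<mR^2/\delta$ are needed, and over these

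$$\sum_i\omega(\mu_i)\le\sum_i\Bigl(2\cdot2^{(i-1)/2}+\frac{2^{i-1}}m\Bigr)\le7\Bigl(R\sqrt{m/\delta}+\frac{R^2}\delta\Bigr).$$

Adding the first phase and converting phases into sweeps completes the proof. ∎

If the control may depend on the matrix, then $m$ can be replaced by about $\|A\|^2$, which lies between 1 and $m$. The use of row pavings for block methods follows Needell and Tropp [13].

**COROLLARY.** *For a feasible standard problem, put $m'=\max\{2,\lceil\|A\|^2\rceil\}$. There is a periodic control depending only on $A$, with relaxation parameters that may exceed 2, for which the bounds of Theorem* 1(a) *hold with $m'$ in place of $m$ (also in $\Lambda$) and $\mu/4$ in place of $\mu$.*

**Proof.** We quote [12, Corollary 1.5]. If $\sum_i u_iu_i^t$ is the identity and $\|u_i\|^2\le\gamma$ for all $i$, then the vectors can be split into $m'$ classes, on each of which $\|\sum u_iu_i^t\|\le(1/\sqrt{m'}+\sqrt\gamma)^2$.

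Apply this with $\gamma=1/m'$ to the vectors $a_i/\sqrt{m'}$, completed by further short vectors so that the sum is the identity. This splits $A$ into $m'$ row submatrices $A_c$ of norm at most 2. Now apply Theorem 1 with the variables $2z_c$ and the maps $T_c=A_c^t/2$. The growth constant becomes $\mu/4$. A step on $J$ is a PSIRA step on the rows of its classes, with $r\lambda_i=1/(4|J|)$. The sweep count carries over because the proof bounds the number of uses of each class. ∎

## 4. Lower bound theorem for other controls

**THEOREM 2.** (a) *Let $m\ge2$ and $0<\mu\le1$. There is a feasible standard problem satisfying* (3.1) *with the following property. If $0<\varepsilon\le1$ and all relaxation parameters are at most $2-\varepsilon$, then the PSIRA algorithm started at $0$ needs at least $\varepsilon^2m/(108\mu)$ steps to halve $\Delta$. This holds even if the blocks and parameters are chosen adaptively or at random.*

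(b) *Let $m\ge4$ and $0<\mu\le m/16$, and let a sequence of blocks be fixed in advance. There are $m$ affine subspaces with a common point whose least norm problem satisfies* (3.1)*, and on which the algorithm started at $0$ needs at least $\sqrt{m/\mu}/128$ sweeps to halve $\Delta$, whatever the weights and relaxation parameters.*

**Proof.** (a) In mutually orthogonal planes, take $\lfloor m/2\rfloor$ pairs of unit rows with inner product $-(1-\mu)$, and put $b_i=-\mu$. If $m$ is odd, add an orthogonal unit row with $b_i=0$; its dual variable stays zero. The rows are independent and $F$ is $\mu$-strongly convex, so the problem is feasible and (3.1) holds.

Consider one pair, with variables $z_1,z_2$. Put $\sigma=2-z_1-z_2$, $\tau=z_1-z_2$ and $\beta=1-\mu/2$. The pair contributes

$$\tfrac14\bigl(\mu\sigma^2+(2-\mu)\tau^2\bigr)$$

to $\Delta$, which is $\mu$ at the start. Its residuals $\rho_i=b_i-\langle a_i,x\rangle$ are $\pm\beta\tau-\mu\sigma/2$.

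A step has the form $z_i^+=z_i-\xi_i\rho_i$ with $0\le\xi_i\le r\lambda_i$. Here $\xi_i$ accounts for truncation at zero, and $\xi_i=0$ outside the block. Put $\xi=\xi_1+\xi_2\le2-\varepsilon$. The contribution of the pair falls by

$$\sum_{i=1}^2\xi_i\rho_i^2-\frac12\Bigl\|\sum_{i=1}^2\xi_i\rho_ia_i\Bigr\|^2\ge\Bigl(1-\frac\xi2\Bigr)\sum_{i=1}^2\xi_i\rho_i^2\ge0 .$$

Hence $|\sigma|\le2$ throughout. Moreover,

$$|\tau^+|=\bigl|(1-\xi\beta)\tau+(\xi_1-\xi_2)\mu\sigma/2\bigr|\le(1-\xi\varepsilon/2)|\tau|+\xi\mu .$$

By induction $|\tau|\le2\mu/\varepsilon$, and so $|\rho_i|\le3\mu/\varepsilon$.

Summing over all rows, one step lowers $F$ by at most $\sum_i\xi_i\rho_i^2\le18\mu^2/\varepsilon^2$. Halving $\Delta$ requires a decrease of $\lfloor m/2\rfloor\mu/2\ge m\mu/6$, and (a) follows.

(b) Put $n=\lfloor\sqrt{m/\mu}/4\rfloor\ge\sqrt{m/\mu}/8$. In $\mathbb R^n$, let

$$x^*=(1,\dots,1),\qquad v_1=e_1,\qquad v_j=(e_j-e_{j-1})/\sqrt2\quad(2\le j\le n).$$

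List the row operations of the control in order, and cut the list into segments of length $\lfloor m/4\rfloor\ge m/8$. For $1\le j\le n$, let $K_j$ consist of the indices that have the parity of $j$ and do not occur in segment $j$. Then $|K_j|\ge m/8$. Put

$$V_i=\operatorname{span}\{v_j:i\in K_j\},\qquad C_i=x^*+V_i^\perp .$$

By the parity condition, the vectors spanning $V_i$ are orthonormal. Let $P_i$ be the orthogonal projection onto $V_i$. The domain of $F$ is $\prod_iV_i$, and on it $x=-\sum_iz_i$. The step (2.3) reads

$$z_i^+=z_i+\eta_iP_i(x-x^*).$$

For every $y$, the Cauchy–Schwarz inequality gives $y_j^2\le2n\sum_k\langle v_k,y\rangle^2$. Thus

$$P\equiv\sum_iP_i=\sum_j|K_j|\,v_jv_j^t$$

has least eigenvalue at least $m/(16n^2)\ge\mu$. The point $u$ with $u_i=z_i+P_iP^{-1}(x-x^*)$ satisfies $x(u)=x^*$ and $\|u-z\|^2\le\|x-x^*\|^2/\mu$. Since $F(z)=\frac12\|x-x^*\|^2-\frac12\|x^*\|^2$, this shows that $\Delta(z)=\frac12\|x-x^*\|^2$ and that (3.1) holds.

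We claim that, for $j\le n$, every increment made in segment $j$ lies in $\operatorname{span}\{e_1,\dots,e_{j-1}\}$. By induction over the operations, the point $x$ used by such an operation lies in this span. The increment is a combination of the vectors $\langle v_k,x-x^*\rangle v_k$ with $i\in K_k$. The term $k=j$ is absent by construction. The terms $k>j$ vanish, because $v_k$ is then orthogonal to both $x$ and $x^*$. This proves the claim.

During the first $\lceil n/2\rceil$ segments, more than half of the coordinates of $x$ are therefore zero, and $\Delta>\Delta(0)/2$. These segments amount to at least $n/16\ge\sqrt{m/\mu}/128$ sweeps. ∎

REMARK 3. Every step costs at least $1/m$ sweeps. Also, $\omega(\mu)\le3/\mu$ for $\mu\le1/m$, and $\omega(\mu)\le3\sqrt{m/\mu}$ for $1/m\le\mu\le m$. Let $m\ge4$ and $\mu\le m/16$, and consider least norm problems over $m$ closed convex sets that satisfy (3.1). By Theorems 1 and 2, the least worst-case number of sweeps in which a prescribed control with $r\le2-\varepsilon$ halves the error lies between

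$$\frac{\varepsilon^2}{384}\,\omega(\mu)\qquad\text{and}\qquad m^{o(1)}\,\omega(\mu).$$

For half spaces, Theorem 2(a) shows that the nested control is nearly optimal in steps for all $\mu\le1$, and in sweeps for $\mu\le1/m$. It also shows that the fully simultaneous method, which spends a sweep on each step, can require order $m/\mu$ sweeps. We have not determined whether the term $\sqrt{m/\mu}$ is necessary for all partially simultaneous controls on half spaces, or whether $\Lambda$ can be replaced by a power of $\log m$.
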